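# A SHORT PROOF OF THE EPSTEIN–NOOR–SANDRONI THEOREM ON NON-BAYESIAN LEARNING

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This note returns to a question of Epstein, Noor and Sandroni [2, 3]: *When does an agent who misweights new evidence still come to forecast correctly?*

A Bayesian whose prior gives positive weight to the true parameter forecasts correctly in the long run. The main result of [2], Theorem 2.1, concerns an agent who combines the Bayesian posterior with her previous belief. It says that underreaction leads to correct forecasts almost surely, and that overreaction does so with positive probability. It also says that wrong limits can occur under overreaction, or when the weights depend on the current observation.

We give a short proof of all three assertions. The proof in [2] uses separate submartingale convergence arguments for the first two, one of them based on the entropy inequality. The third occupies a sequence of claims and a martingale decomposition. Here the first two come from one drift inequality and one application of the convergence theorem for bounded submartingales. Each example needed for the third rests on a one-period inequality for a coin toss. The identity behind the drift inequality also proves the second theorem of [2], on sample-bias, without Freedman's theorem or any martingale convergence.

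One correction is unavoidable. As printed in [2], the assertion about underreaction is false, because it allows the agent to stop responding to data. The argument given there requires the weights on the Bayesian posterior to stay away from zero. We prove the assertion whenever these weights have an infinite sum, and we show that this condition cannot be weakened.

Several ingredients have precedents. The submartingale property of the belief in the true parameter is from [2]. Jadbabaie, Molavi, Sandroni and Tahbaz-Salehi [6] use such a drift to control squared forecast errors in networks. Taking the reciprocal of this belief is the classical likelihood-ratio device of Bayesian theory. Frick, Iijima and Ishii [4] use fractional powers of belief ratios as supermartingales, and our square root is in the same spirit. The fact about real sequences that handles vanishing weights is known (see Mairal [7, Lemma A.5]); we prove it by a telescoping sum. Vanishing weights have also been treated by stochastic approximation, under decay conditions not needed here but for more general true distributions (see Martin and Ghosh [8] and Bervoets, Faure and Renou [1]).

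Section 2 states the model and the results, and Section 3 proves them. All comparisons refer to the text of [2].

## 2. LEARNING ABOUT PARAMETERS

Observations $s_1,s_2,\dots$ take values in a finite set $S$, and $\mathcal S_t$ is the $\sigma$-algebra generated by the first $t$ of them. Each parameter $\theta\in\Theta$ specifies a distribution $\ell(\cdot\mid\theta)$ on $S$. Under the true law $P^*$, with expectation $E^*$, observations are i.i.d. with distribution $p=\ell(\cdot\mid\theta^*)$, where $\theta^*\in\Theta$.

The agent's belief at time $t$ is a probability measure $\mu_t$ on $\Theta$. Her forecast and the Bayesian update of her belief are

$$m_t(s)=\sum_\theta \ell(s\mid\theta)\mu_t(\theta),\qquad BU(\mu_t;s)(\theta)=\frac{\ell(s\mid\theta)}{m_t(s)}\,\mu_t(\theta).$$

Forecasts are *eventually correct* on a path if $m_t\to p$ along it.

### 2.1. Prior-Bias

Under prior-bias, beliefs follow the rule

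$$\mu_{t+1}=(1-\gamma_{t+1})\,BU(\mu_t;s_{t+1})+\gamma_{t+1}\,\mu_t, \tag{2.1}$$

where $\gamma_{t+1}\le 1$ is $\mathcal S_{t+1}$-measurable. Positive values represent underreaction and negative values overreaction. As in [2], the rule is understood to be well defined: almost surely, each $\mu_t$ is a probability measure and $m_t(s_{t+1})>0$.

The choice model behind (2.1) imposes more. It requires $\gamma_{t+1}=\lambda_{t+1}(1-\alpha_{t+1})$, where $0<\alpha_{t+1}\le1$, $\lambda_{t+1}\le1$ and

$$(1-\lambda_{t+1})\,BU(\mu_t;s_{t+1})+\lambda_{t+1}\,\mu_t\ \ge\ 0. \tag{2.2}$$

Call such a rule *admissible*. The positive results below do not need admissibility, and the counterexamples satisfy it.

**Theorem 2.1.** *Let $\Theta$ be finite, let $\mu_0(\theta^*)>0$, and let beliefs follow (2.1).*

*(a) If every $\gamma_{t+1}$ is $\mathcal S_t$-measurable and nonnegative, then forecasts are eventually correct on $P^*$-almost every path along which*

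$$\sum_{t\ge0}(1-\gamma_{t+1})=\infty. \tag{2.3}$$

*(b) If every $\gamma_{t+1}$ is $\mathcal S_t$-measurable and at most $1-\epsilon$, for a fixed $\epsilon>0$, then forecasts are eventually correct with $P^*$-probability at least $\mu_0(\theta^*)$.*

*(c) Neither nonnegativity nor $\mathcal S_t$-measurability can be omitted from (a). In each case there is an admissible example, satisfying the other hypothesis and (2.3), in which $m_t\to\ell(\cdot\mid\theta)\neq p$ for some $\theta\in\Theta$ with $P^*$-probability at least $\frac12$.*

Parts (b) and (c) are the assertions of [2], with explicit bounds in place of positive probability. Part (a) appears there without (2.3). The next result shows that (2.3) is exactly the missing condition on the weights.

**Proposition 2.2.** *There is an environment $(S,\Theta,\ell,\mu_0,\theta^*)$ as in Theorem 2.1 such that, for all weights $\gamma_{t+1}\in[0,1]$, forecasts fail to be eventually correct on every path that violates (2.3).*

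In particular, the admissible rule $\lambda_{t+1}=1$, $\alpha_{t+1}=2^{-t-1}$ is a counterexample to (a) as printed in [2].

The proof of the theorem runs as follows. The belief in $\theta^*$ rises in expectation whenever the forecast is wrong, and it cannot rise above one. Hence the weighted squared forecast errors are summable unless this belief tends to zero. The three parts differ in how likely that exception is: it has probability zero in (a), probability less than one in (b), and positive probability in (c).

### 2.2. Sample-Bias

Now let $\Theta$ be the set of strictly positive probability vectors on $S$ with rational coordinates, and let $\ell(s\mid\theta)=\theta(s)$. Write $f_t$ for the empirical distribution of $s_1,\dots,s_t$. If $f_t\in\Theta$, let $\psi_t$ be the point mass at $f_t$. At the initial dates when some outcome has not yet appeared, $\psi_t$ may be any probability measure on $\Theta$ determined by the history. Beliefs follow

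$$\mu_{t+1}=(1-\gamma_{t+1})\,BU(\mu_t;s_{t+1})+\gamma_{t+1}\,\psi_{t+1}. \tag{2.4}$$

The following is Theorem 2.2 of [2].

**Theorem 2.3.** *Under (2.4), if every $\gamma_{t+1}$ is $\mathcal S_t$-measurable and lies in $[\underline\gamma,1]$ for a fixed $\underline\gamma>0$, then $m_t\to p$ $P^*$-almost surely.*

## 3. PROOFS

If $q$ and $m$ are probability vectors on $S$, and $q$ vanishes wherever $m$ does, then

$$\sum_s\frac{q(s)^2}{m(s)}-1=\sum_s\frac{(q(s)-m(s))^2}{m(s)}\ \ge\ \max_s|q(s)-m(s)|^2, \tag{3.1}$$

where the sums run over the support of $m$. The equality comes from expanding the square, and the inequality from $m(s)\le1$.

**Proof of Theorem 2.1:** Put

$$x_t=\mu_t(\theta^*),\qquad w_t=1-\gamma_{t+1}\ge0,\qquad d_t=\max_s|m_t(s)-p(s)|.$$

By (2.1),

$$x_{t+1}=x_t\left(1-w_t+w_t\,\frac{p(s_{t+1})}{m_t(s_{t+1})}\right). \tag{3.2}$$

Suppose that $w_t$ is $\mathcal S_t$-measurable, as in (a) and (b). Then

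$$E^*[x_{t+1}\mid\mathcal S_t]-x_t\ \ge\ x_tw_td_t^2. \tag{3.3}$$

Indeed, both sides vanish if $x_t=0$. Otherwise (3.1) applies with $q=p$, because $m_t\ge x_tp$.

Thus $(x_t)$ is a submartingale with values in $[0,1]$. It converges almost surely to a limit $x_\infty$, and $P^*(x_\infty>0)\ge E^*x_\infty\ge x_0$. Taking expectations in (3.3) and summing gives $E^*\sum_t x_tw_td_t^2\le1$. Therefore

$$\sum_t w_td_t^2<\infty\quad\text{almost surely on }\{x_\infty>0\}. \tag{3.4}$$

*(b)* Since $w_t\ge\epsilon$, (3.4) gives $d_t\to0$ with probability at least $x_0$.

*(a)* Now $0\le w_t\le1$, so every $x_t$ is almost surely positive by (3.2). Convexity of $1/x$ gives

$$E^*\left[\frac1{x_{t+1}}\,\Big|\,\mathcal S_t\right]\le\frac1{x_t}\left(1-w_t+w_t\sum_{s:\,p(s)>0}m_t(s)\right)\le\frac1{x_t}.$$

By Fatou's lemma, $E^*[1/x_\infty]\le1/x_0$. So $x_\infty>0$ and $\sum_tw_td_t^2<\infty$ almost surely. If the $w_t$ are bounded away from zero, this finishes the proof.

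For general weights, note that $m_{t+1}-m_t$ is $w_t$ times a difference of two probability vectors, so $d_t-d_{t+1}\le w_t$. By convexity of the cube on $[0,\infty)$,

$$d_t^3-d_{t+1}^3\le3d_t^2(d_t-d_{t+1})\le3w_td_t^2.$$

On a path with $\sum_tw_t=\infty$ and $\sum_tw_td_t^2<\infty$, we have $\liminf_n d_n=0$. Sum the last display from $t$ to $n-1$, and let $n\to\infty$ along a subsequence on which $d_n\to0$. This yields

$$d_t^3\le3\sum_{k\ge t}w_kd_k^2\longrightarrow0.$$

*(c)* Both examples use a fair coin that the agent suspects of favoring tails:

$$S=\{H,T\},\quad \Theta=\{\tfrac25,\tfrac12\},\quad \ell(H\mid\theta)=\theta,\quad\theta^*=\tfrac12,\quad 0<x_0<1. \tag{3.5}$$

Here $m_t(H)=\frac25+\frac1{10}x_t$. Hence $d_t=(1-x_t)/10$, and $x_t\to0$ implies $m_t\to\ell(\cdot\mid\frac25)$. Also, every ratio $\ell(s\mid\theta)/m_t(s)$ is at least $\frac45$, so

$$BU(\mu_t;s)\ge\tfrac45\,\mu_t. \tag{3.6}$$

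*Example 1 (overreaction).* Take $\alpha=\frac14$ and $\lambda=-4$ at all dates, so that $\gamma=-3$ and $w_t=4$. Condition (2.2) is then exactly (3.6), so the rule is admissible. Moreover $\mu_{t+1}\ge\frac15\mu_t$, so it is well defined.

By (3.2), $x_{t+1}=x_tz(s_{t+1})$, where $z(s)=2/m_t(s)-3>0$. Observe that

$$1+z(H)=\frac{2m_t(T)}{m_t(H)},\qquad 1+z(T)=\frac{2m_t(H)}{m_t(T)}.$$

The Cauchy–Schwarz inequality therefore gives

$$\sqrt{z(H)}+\sqrt{z(T)}\le\sqrt{(z(H)+1)(1+z(T))}=2.$$

Since the coin is fair, $E^*\sqrt{x_{t+1}}\le E^*\sqrt{x_t}$. By (3.4) and $d_t=(1-x_t)/10$, the limit $x_\infty$ is almost surely $0$ or $1$. By bounded convergence,

$$P^*(x_\infty=1)=E^*\sqrt{x_\infty}\le\sqrt{x_0}.$$

So $x_t\to0$ with probability at least $1-\sqrt{x_0}$. Take $x_0=\frac14$.

*Example 2 (weights that depend on the current observation).* Take $\alpha=\frac12$, with $\lambda_{t+1}=1$ if $s_{t+1}=H$ and $\lambda_{t+1}=0$ if $s_{t+1}=T$. This rule is admissible, and $\gamma_{t+1}$ equals $\frac12$ after heads and $0$ after tails.

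The odds $r_t=x_t/(1-x_t)$ are multiplied by $\frac56$ after tails. After heads they are multiplied by

$$\frac{m_t(H)+\frac12}{m_t(H)+\frac25}\le\frac98,$$

where we used $m_t(H)\ge\frac25$. Thus $E^*r_{t+1}\le\frac12\left(\frac56+\frac98\right)E^*r_t=\frac{47}{48}E^*r_t$. It follows that $E^*\sum_tr_t<\infty$, so $x_t\to0$ with probability one. ■

*Remark.* Some restriction on the prior is needed to obtain probability $\frac12$ in Example 1, since by (b) a wrong limit has probability at most $1-x_0$. The overreaction example in [2] claims the bound $\frac12$ with no such restriction. The argument there passes from a tail bound for a single martingale increment to the same bound for the sum of the increments, which is not valid.

**Proof of Proposition 2.2:** Use the coin (3.5). By (2.1) and (3.6), $1-x_{t+1}\ge(1-w_t/5)(1-x_t)$. If $w_t\in[0,1]$ and $\sum_tw_t<\infty$, then for every $t$,

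$$d_t\ge d_0\prod_{k\ge0}(1-w_k/5)>0.\qquad■$$

**Proof of Theorem 2.3:** Fix $c>1$ with $\rho=c(1-\underline\gamma)<1$, and put

$$U=\{\theta\in\Theta:\ p(s)\le c\,\theta(s)\text{ for all }s\},\qquad y_t=\mu_t(\Theta\setminus U).$$

If $y_t<1$, let $q$ be the mean of $\theta$ under $\mu_t(\cdot\mid U)$. Then $p\le cq$, and (3.1) gives

$$\sum_sp(s)\,BU(\mu_t;s)(\Theta\setminus U)\le c\sum_sq(s)\left(1-(1-y_t)\frac{q(s)}{m_t(s)}\right)\le c\,y_t.$$

If $y_t=1$, the left side is trivially at most $cy_t$.

Let $A_t$ be the event that $f_t(s)<p(s)/c$ for some $s$. Outside $A_t$ we have $\psi_t(U)=1$. Since $\gamma_{t+1}$ is $\mathcal S_t$-measurable and lies in $[\underline\gamma,1]$, (2.4) yields

$$E^*y_{t+1}\le\rho\,E^*y_t+P^*(A_{t+1}). \tag{3.7}$$

Hoeffding's inequality [5] states that the average of $t$ i.i.d. variables in $[0,1]$ falls at least $\delta>0$ below its mean with probability at most $e^{-2t\delta^2}$. As $p$ is strictly positive and $S$ is finite, $\sum_tP^*(A_t)<\infty$. Summing (3.7) gives, for every $n$,

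$$(1-\rho)\sum_{t=0}^nE^*y_t\le1+\sum_{t\ge1}P^*(A_t).$$

Hence $y_t\to0$ almost surely. Because $m_t\ge(1-y_t)p/c$, almost surely $\liminf_tm_t(s)\ge p(s)/c$ for every $s$. Letting $c\downarrow1$ along a sequence gives $\liminf_tm_t(s)\ge p(s)$ for every $s$. Both $m_t$ and $p$ sum to one, so $m_t\to p$. ■
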